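# Existence versus consistency of the partial correlation graphical lasso

Claude

*Autonomous unpublished manuscript*

**Abstract.** The partial correlation graphical LASSO (PCGLASSO) is a scale invariant estimator of a Gaussian precision matrix. When the dimension $p$ exceeds the sample size $n$, it is known to exist if the diagonal is penalised heavily enough. We study what it then estimates, for models whose partial correlation matrix has bounded condition number. First, existence is shown to rule out consistency. If the average dependence per variable does not vanish, every global minimiser has asymptotic error at least of order $1-n/p$, however it is tuned. The same holds for a general class of penalties, including SCAD and $l_0$. For sparse models of this kind, the PCGLASSO can be tuned to be consistent if and only if $\lim p/n\le1$. Second, accuracy is restored by giving up existence. Without the diagonal penalty the objective is unbounded below. Yet for graphs of polynomial growth, a suitable $l_1$ penalty and $n$ at least a multiple of $\log p$, the alternating algorithm with exact steps converges linearly from its usual starting point to a local minimiser with the optimal error $\sqrt{\log(p)/n}$. No irrepresentability condition is needed for this. Under such a condition and a minimum signal strength, the limit has exactly the true graph.

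&nbsp;

Let $S$ be the sample covariance matrix of $n$ independent observations from a $p$ dimensional Gaussian distribution with precision matrix $\Theta^*=\Sigma^{-1}$. The zeros of $\Theta^*$ define the conditional independence graph, which is commonly estimated by the graphical lasso (GLASSO) (Yuan and Lin, 2007; Friedman et al., 2008). The graph selected by the GLASSO depends on the units of measurement. To remove this dependence, Carter et al. (2024) wrote $\Theta=\xi\Delta\xi$, with $\xi$ positive diagonal and $\Delta$ in the set $\mathcal S_1$ of positive definite matrices with unit diagonal, and proposed to minimise
$$
H(\Delta,\xi)=-\log\det\Delta-2c\sum_i\log\xi_i+\operatorname{tr}(S\xi\Delta\xi)+P(\Delta). \tag{1}
$$
The off-diagonal entries of $\Delta$ are the negative partial correlations. The partial correlation graphical lasso (PCGLASSO) takes $P(\Delta)=\rho\sum_{i\ne j}|\Delta_{ij}|$. The diagonal is unpenalised when $c=1$ and is penalised when $c<1$.

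For fixed $p$, Bogdan et al. (2025) proved that the PCGLASSO is consistent and gave an irrepresentability condition for graph recovery. For $n\le p$, Carter and Molinari (2025) proved that a minimiser exists almost surely if $c<(n-1)/p$. They concluded that the method is available at any sample size, and proposed an algorithm which alternates between $\Delta$ and $\xi$. Their experiments with singular $S$ use $c=0.9(n-1)/p$. Neither paper says whether the estimate is accurate in this regime, although the GLASSO can be accurate with $n$ of order $\log p$ (Ravikumar et al., 2011).

We find that the global minimiser and the algorithm behave in opposite ways. Once $\lim p/n>1$, the global minimiser is inconsistent for every well conditioned model with non-vanishing dependence. Changing $\rho$, or replacing the $l_1$ penalty by another standard penalty, does not help. On the other hand, the alternating algorithm can be run with $c=1$, where no global minimiser exists. On well conditioned models whose graphs grow slowly, it then attains the optimal rate with $p$ almost exponential in $n$.

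Accurate stationary points of non-convex objectives were studied by Loh and Wainwright (2015), who keep the problem bounded with a side constraint. Arenaza et al. (2026) analyse an iterative spike-and-slab estimator of partial correlations under assumptions on the initial estimate. Our positive result uses neither a constraint nor an accurate initial estimate. A main step is to prove that the algorithm stays away from the directions in which (1) tends to $-\infty$.

Section 1 gives the lower bound for global minimisers and Section 2 identifies what they estimate instead. Section 3 analyses the algorithm. Section 4 compares the two on one graph, and Section 5 discusses consequences and limitations. Proofs are in the appendices.

## 1 Solution consistency

Throughout, $r=n-1$ and $\varepsilon=\sqrt{\log(p)/n}$. With high probability (w.h.p.) means with probability tending to one as $n,p\to\infty$. We write $\Theta^*=\xi^*\Delta^*\xi^*$ and assume that, for a fixed $\kappa$,
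$$
\kappa^{-1}I\preceq\Delta^*\preceq\kappa I. \tag{2}
$$
The scales $\xi^*$ are arbitrary. Error is measured by
$$
L(\Delta,\Delta')=p^{-1/2}\,\|\Delta^{1/2}-\Delta'^{1/2}\|_F .
$$
Under (2), $L(\Delta,\Delta^*)\le\sqrt{\kappa/p}\,\|\Delta-\Delta^*\|_F$. A lower bound for $L$ therefore implies one for the normalised Frobenius norm and for the spectral norm.

Call $P:\mathcal S_1\to\mathbb R$ a *shrinkage penalty* if

- $P(t\Delta+(1-t)I)\le P(\Delta)$ for all $t\in[0,1]$, and
- $P$ is bounded above on $\{\Delta:\max_{i\ne j}|\Delta_{ij}|\le b\}$ for every $b<1$.

This includes every *separable* penalty $\sum_{i\ne j}\mathrm{pen}(|\Delta_{ij}|)$ with $\mathrm{pen}:[0,1)\to\mathbb R$ non-decreasing, such as $l_1$, $l_0$, SCAD and MCP. It also includes weighted, sorted and group $l_1$ penalties.

**Theorem 1.** *Assume (2) and $p>n$. W.h.p. the following hold simultaneously for every $c>0$, every shrinkage penalty and every global minimiser $(\hat\Delta,\hat\xi)$ of (1).*

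*(a) $L(\hat\Delta,I)^2\le Cn/p$, where $C$ depends only on $\kappa$.*

*(b) If $L(\Delta^*,I)\ge\ell>0$ then, with $C$ depending only on $\kappa$ and $\ell$,*
$$
L(\hat\Delta,\Delta^*)\ \ge\ \frac1C\Big(1-\frac np\Big)-C\sqrt{\frac{\log n}{n}} .
$$

Appendix B contains the proof. Since the statement is simultaneous, it covers penalties and tuning parameters chosen from the data, or even with knowledge of $\Theta^*$. It is also a bound for each individual model. The condition in (b) only asks that $p^{-1}\sum_{i\ne j}(\Delta^*_{ij})^2$ stays away from zero. Part (a) says that when $p\gg n$ the estimate collapses to the identity, whatever $\Delta^*$ is.

## 2 Limit of the solution

The bias has a simple description. For $0<c<1$, the equation
$$
\Theta_c^{-1}=\Sigma+(1-c)\operatorname{diag}(\Theta_c)^{-1} \tag{3}
$$
has a unique positive definite solution $\Theta_c=\xi_c\Delta_c\xi_c$ (Appendix C). This is the precision matrix of the data after independent noise has been added to every variable. The noise makes up a fraction $1-c$ of each resulting partial variance.

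**Theorem 2.** *Assume (2), that the absolute row sums of $\Delta^*$ are bounded, and that $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty)$. Fix $0<c<\min(1,1/\gamma)$ and let $\rho\to0$ with $\rho\sqrt n\to\infty$. Then $L(\hat\Delta,\Delta_c)\to0$ in probability, uniformly over global minimisers of the PCGLASSO objective. Moreover $L(\Delta_c,\Delta^*)\le C(1-c)$, where $C$ depends only on $\kappa$.*

Taking $c$ near $1/\gamma$ shows that the order $1-n/p$ in Theorem 1 is attained. We also obtain the exact boundary for consistency.

**Corollary 3.** *Assume (2), that the absolute row sums of $\Delta^*$ are bounded, and that $L(\Delta^*,I)\ge\ell>0$. Let $n,p\to\infty$ with $p/n\to\gamma\in[0,\infty]$. There are tuning parameters for which the PCGLASSO estimate exists w.h.p. and $L(\hat\Delta,\Delta^*)\to0$ in probability if and only if $\gamma\le1$.*

When $p\gg n$ the added noise is so large that conditioning on other variables has almost no effect. Let $R$ be the sample correlation matrix and let $\mathrm{shrink}(x,t)=\operatorname{sign}(x)(|x|-t)_+$.

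**Proposition 4.** *Assume (2). There is a $C$ depending only on $\kappa$ with the following property. If $D\ge1$ and $D^2(n/p+\varepsilon^2)\le1/C$, then w.h.p. every PCGLASSO estimate whose graph has maximum degree at most $D$ satisfies*
$$
\hat\Delta_{ij}=-c\ \mathrm{shrink}(R_{ij}+e_{ij},\,\rho/c),\qquad |e_{ij}|\le CDn/p,\qquad i\ne j .
$$

In this regime a sparse PCGLASSO estimate is thus a thresholded *marginal* correlation matrix. The GLASSO is known to resemble thresholding when its penalty is large (Fattahi and Sojoudi, 2019). Here the cause is the small value of $c$ that existence requires. The results of this section are proved in Appendix C.

## 3 Alternating algorithm

We now take the $l_1$ penalty with $c$ equal or close to one. For $c=1$ and $p>n$ the objective is unbounded below (Lemma A.1). Each of its two subproblems nevertheless has a unique solution, so the iteration
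$$
\Delta^{(k)}=\operatorname*{argmin}_{\Delta\in\mathcal S_1}H(\Delta,\xi^{(k)}),\qquad
\xi^{(k+1)}=\operatorname*{argmin}_{\xi>0}H(\Delta^{(k)},\xi) \tag{4}
$$
is well defined. This is the algorithm of Carter and Molinari (2025) and of Bogdan et al. (2025), with the subproblems solved exactly. Its fixed points are the stationary points of $H$.

### 3.1 Convergence

Let $\operatorname{dist}$ be the distance in the true graph, set to $p$ between different components. Define the *local volume*
$$
\nu=\max_o\sum_i\exp\Big(-\frac{\operatorname{dist}(o,i)}{5\kappa^4}\Big).
$$
It is bounded independently of $p$ if balls grow at most polynomially in their radius. Examples are banded matrices, lattices of fixed dimension and graphs with components of bounded size.

Graph recovery also involves the irrepresentability constant of Bogdan et al. (2025), which can be written as follows. Let $U$ be the unique symmetric matrix, supported on the edges and the diagonal, for which $Q=(\Delta^*)^{-1}U(\Delta^*)^{-1}$ satisfies
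$$
Q_{ij}=\operatorname{sign}\Delta^*_{ij}\ \text{ on edges},\qquad Q_{ii}=-\sum_{j\ne i}|\Delta^*_{ij}| .
$$
Then $\mathrm{IRR}$ is the largest $|Q_{ij}|$ over non-edges.

**Theorem 5.** *Assume (2). There is a $C$ depending only on $\kappa$ such that the following holds with $C_*=C\nu^C$. Let $|1-c|\le\varepsilon$ and $C_*\varepsilon\le\rho\le1/C_*$, and put*
$$
\mathcal R=\{(\Delta,\xi):\ \xi_i^2\le8\kappa\nu\,\Theta^*_{ii}\ \text{ for all } i\}.
$$
*With probability at least $1-1/p$:*

*(a) $H$ has exactly one stationary point $(\bar\Delta,\bar\xi)$ in $\mathcal R$, and it is a strict local minimiser. From any start in $\mathcal R$, the iterates (4) remain in $\mathcal R$ and, for $k\ge1$,*
$$
\max_{i,j}|\Delta^{(k)}_{ij}-\bar\Delta_{ij}|+\max_i|\xi^{(k)}_i/\bar\xi_i-1|\le C_*\sqrt p\,e^{-k/C_*}.
$$

*(b) Every row of $\bar\Delta$ has at most $C_*$ non-zero entries, and*
$$
\max_i\sum_j|\bar\Delta_{ij}-\Delta^*_{ij}|+\max_i|\bar\xi_i/\xi^*_i-1|\le C_*\rho .
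$$

*(c) Suppose also that $\mathrm{IRR}\le1-\delta$ for some $\delta>0$, that $C_*\varepsilon/\delta\le\rho\le\delta/C_*$, and that $|\Delta^*_{ij}|>C_*\rho$ on every edge. Then $\bar\Delta$ and $\Delta^*$ have the same sign pattern.*

For bounded $\nu$ and $\rho=C_*\varepsilon$, the theorem applies once $n$ exceeds a multiple of $\log p$. After $O(\log(np))$ iterations the spectral norm error is $O(\sqrt{\log(p)/n})$. By Fano's inequality this rate cannot be improved, even for graphs with a single edge in an unknown position. Part (c) extends the sign recovery theorem of Bogdan et al. (2025) to growing $p$ on these graphs. Since $C_*$ is polynomial in $\nu$, the local volume may also grow as a small power of $n/\log p$.

### 3.2 Starting values and parameter choice

Starting in $\mathcal R$ requires no knowledge of the model. On the event of the theorem, $\mathcal R$ contains every point with $\xi_i^2S_{ii}\le1$ for all $i$. For standardised data this includes $\xi^{(0)}=I$. It also includes the start obtained from $(S+I)^{-1}$, which Carter and Molinari (2025) use for singular $S$.

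The penalty $\rho$ cannot be taken much smaller than Theorem 5 allows.

**Proposition 6.** *Let $S$ be any positive semidefinite matrix of rank $r<p$ and let $c\ge1$. If the PCGLASSO objective has a stationary point, then $\rho\ge(1-r/p)^2/\sqrt r$.*

Thus $c$ governs the existence of a global solution, while $\rho$ governs the existence of a local one. Both results of this section are proved in Appendix D.

## 4 Comparison on a forest

A biased estimate might still have the correct graph. The next example shows that global minimisers fail in this respect too.

Take $\lfloor p/5\rfloor$ independent groups of five variables, and let any remaining variables be isolated. Within each group, variables $1,2,3$ form a Markov chain with correlations $R^*_{12}=R^*_{23}=1/2$ and $R^*_{13}=1/4$. Variables $4,5$ are independent of these and have correlation $b$.

**Theorem 7.** *There is an absolute constant $C$ such that, if $C\varepsilon\le b\le(1-n/p)/C$, the following hold w.h.p.*

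*(a) For every $c>0$ and every separable penalty, each global minimiser of (1) has at least $\lfloor p/5\rfloor/2$ false or missing edges.*

*(b) With $c=1$, $\rho$ a suitable constant multiple of $\varepsilon$ and $\xi_i^{(0)}=S_{ii}^{-1/2}$, the limit of (4) has exactly the true graph.*

See Appendix E for the proof. If $p\ge2n$ and $\log p=o(n)$, then $b$ may be a fixed constant. The failure occurs because conditioning on a noisy version of variable 2 does not separate variables 1 and 3. The false edge between them then appears stronger than the true edge between 4 and 5.

## 5 Discussion

When $p$ exceeds $n$ by a constant factor, the diagonal penalty needed for existence acts like measurement noise that does not vanish as $n$ grows. For the models of Theorem 5, it is better to keep $c=1$, take $\rho$ of order $\sqrt{\log(p)/n}$, and define the estimate as the limit of the alternating algorithm. With this choice a lower objective value need not indicate a better estimate, since the objective is unbounded below.

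The results have some limitations. Theorem 1 does not cover hard constraints on the degrees, or penalties that diverge whenever $\Delta$ becomes singular. Proposition 4 concerns only those estimates that are sparse. Theorem 5 assumes exact solution of the subproblems, and is informative only for moderate $\kappa$ and $\nu$. It covers the AR2 and hub settings of Carter and Molinari (2025), but not their star and random graph settings. Whether the algorithm is accurate in those settings when $p\gg n$ is not settled here.

# Appendices

## A Preliminaries

Rescaling the variables rescales $\xi$ and changes $H$ by a constant. Unless stated otherwise we choose units so that $\Theta^*=\Delta^*$. Then $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$ and $\Sigma_{ii}\ge1$.

Diagonal matrices are identified with vectors. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\circ$ for the entrywise product. Constants may change from line to line. Put
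$$
\Theta=\xi\Delta\xi,\qquad\tilde S=\xi S\xi,\qquad W=\Delta^{-1},\qquad d_i=\sum_{j\ne i}|\Delta_{ij}| .
$$
Let $\psi(x)=x-1-\log x$ and $\Psi(B)=\operatorname{tr}\psi(B)$. Note that $\psi(x)\ge(\sqrt x-1)^2$.

Optimality in $\xi$ means
$$
(S\Theta)_{ii}=\xi_i\big((S\circ\Delta)\xi\big)_i=c\quad\text{for all } i. \tag{5}
$$
For the $l_1$ penalty, optimality in $\Delta$ means
$$
W_{ij}=\tilde S_{ij}+\rho Z_{ij}\quad(i\ne j),\qquad W_{ii}=\tilde S_{ii}+1-(S\Theta)_{ii}-\rho d_i . \tag{6}
$$
Here $Z$ is symmetric, $Z_{ii}=0$, $|Z_{ij}|\le1$ and $Z_{ij}\Delta_{ij}=|\Delta_{ij}|$ for $i\ne j$. The second equation follows from the first and $(W\Delta)_{ii}=1$. Compare Bogdan et al. (2025, Lemma 2).

We use two standard facts about Wishart matrices.

**(G1)** If $\varepsilon\le1$, then with probability at least $1-1/p$, all $|S_{ij}-\Sigma_{ij}|$, $|R_{ij}-R^*_{ij}|$ and $|(S\Delta^*)_{ii}-1|$ are at most $C(\kappa)\varepsilon$. Here $R^*$ is the true correlation matrix.

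**(G2)** If $p\le\gamma n$, there are $C$ and $\delta_0>0$ depending on $\kappa,\gamma$ such that w.h.p. $\|S\|\le C$, and all principal submatrices of $S$ of order at most $\delta_0n$ have eigenvalues at least $1/C$.

These follow by union bounds from Bernstein's inequality and from Davidson and Szarek (2001, Theorem II.13), respectively.

The first part of the next lemma is the simple converse to the existence theorem of Carter and Molinari (2025). See also Carter (2025, Section 4).

**Lemma A.1.** *Let $p>n$. Almost surely, if (1) with a shrinkage penalty has a global minimiser, then $c\le r/p$ and the minimiser satisfies*
$$
\operatorname{tr}W\le\operatorname{tr}\tilde S+(1-c)p. \tag{7}
$$

*Proof.* Let $\Pi$ be the projection onto the null space of $S$, which has dimension $p-r$. Almost surely no non-zero vector in the range of $S$ vanishes on $r$ coordinates. As $p-2\ge r$, every $2\times2$ principal submatrix of $\Pi$ is positive definite. Along $\Theta=I+t\Pi$, the partial correlations therefore stay away from $\pm1$, and $P$ is bounded above. Hence, as $t\to\infty$,
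$$
H=-\log\det\Theta+(1-c)\sum_i\log\Theta_{ii}+\operatorname{tr}(S\Theta)+P\le(r-cp)\log t+O(1).
$$
This forces $c\le r/p$.

Moving $\Delta$ towards $I$ does not increase $P$. At a minimiser, the rest of $H$ therefore has non-negative derivative in the direction $I-\Delta$. By (5) this derivative is $-\operatorname{tr}W+p+\operatorname{tr}\tilde S-cp$. ∎

The next lemma uses an expansion in minors, as in Barthe (1998).

**Lemma A.2.** *Let $m=\min(r,p)$ and $q=\sum_i\log\tilde S_{ii}$. W.h.p., for all $\xi$,*
$$
\log\det(I+\tilde S)\ge\frac mp\,q+m\log\frac pm-C(\kappa)\,m .
$$

*Proof.* Let $\Lambda$ be the average of $\log\det S_{JJ}$ over sets $J$ of size $m$. The determinant of $I+\tilde S$ is the sum of all principal minors of $\tilde S$. Keeping those of order $m$ and applying Jensen's inequality gives
$$
\log\det(I+\tilde S)\ge\log\binom pm+\frac mp\Big(q-\sum_i\log S_{ii}\Big)+\Lambda .
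$$
Here $\binom pm\ge(p/m)^m$, and $p^{-1}\sum_i\log S_{ii}\le\log(\operatorname{tr}S/p)\le C$ w.h.p.

By Bartlett's decomposition, $\det S_{JJ}/\det\Sigma_{JJ}$ is a product of independent variables $\chi^2_j/n$, $r-m<j\le r$. We have $\mathbb E(\chi_j^2/n)^{-1/4}\le C(n/j)^{1/4}$ and $r!/(r-m)!\ge(r/e)^m$. Thus $\mathbb E(\det S_{JJ})^{-1/4}\le C^m$, and by convexity $\mathbb Ee^{-\Lambda/4}\le C^m$. Markov's inequality gives $\Lambda\ge-Cm$ w.h.p. ∎

**Lemma A.3.** *On the event (G2), for large $n$, there are $C$ and $\delta_1>0$ depending on $\kappa,\gamma$ with the following property. If $\Delta\in\mathcal S_1$ has at most $\delta_1p$ eigenvalues below $s\le1$, then $S\circ\Delta\succeq(s/C)I$.*

*Proof.* Let $A=S\circ\Delta$ and let $\Pi$ be the spectral projection for these eigenvalues, so that $\Delta\succeq s(I-\Pi)$. The set $T=\{i:\Pi_{ii}>\sqrt{\delta_1}\}$ has at most $\sqrt{\delta_1}\,p$ elements. Take $\delta_1$ so small that $|T|+1\le\delta_0n$.

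Put $S'=S-S_{\cdot T}S_{TT}^{-1}S_{T\cdot}$. Then $0\preceq S'\preceq S$, the rows of $S'$ in $T$ vanish, and $S'_{ii}\ge1/C$ for $i\notin T$. Split any vector as $x=x'+x''$, with $x'$ supported off $T$ and $x''$ on $T$. By the Schur product theorem,
$$
x^TAx\ge s\,x'^T\big(S'\circ(I-\Pi)\big)x'\ge s\sum_{i\notin T}x_i^2\big(S'_{ii}-\|S\|\,\Pi_{ii}\big)\ge\frac sC|x'|^2
$$
for small $\delta_1$. The same theorem gives $A_{TT}\succeq I/C$ and $\|A\|\le C$. Therefore $|x''|^2\le Cx''^TAx''\le C(x^TAx+|x'|^2)$. Combining the two bounds proves the lemma. ∎

## B Proof of Theorem 1

We omit hats. By Lemma A.1, $c\le r/p$.

**(a)** Let $B=\Delta+\Delta^{1/2}\tilde S\Delta^{1/2}$. Since $\operatorname{tr}\Delta=p$,
$$
-\log\det\Delta+\operatorname{tr}(\tilde S\Delta)=\Psi(B)+\log\det(I+\tilde S).
$$
Comparing the minimiser with the point $\Delta=I$, $\xi_i^2=c/S_{ii}$ gives
$$
\Psi(B)+\log\det(I+\tilde S)-cq+P(\Delta)-P(I)\le cp+cp\log(1/c). \tag{8}
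$$
We have $P(\Delta)\ge P(I)$. Put $\theta=cp/r\le1$. The term $\log\det(I+\tilde S)$ is non-negative, so it is at least $\theta$ times the bound in Lemma A.2. Substituting this into (8) gives
$$
\Psi(B)\le r\theta\big(C+\log(1/\theta)\big)\le Cr.
$$
Let $\lambda_i$ and $\beta_i$ be the eigenvalues of $\Delta$ and $B$ in decreasing order. The matrix $B-\Delta$ is positive semidefinite with rank at most $r$. So $\lambda_i\le\beta_i$ for all $i$, and $\lambda_i\ge\beta_{i+r}$ for $i\le p-r$. Use the first bound when $\lambda_i\ge1$ and the second when $\lambda_i<1$. This yields
$$
\sum_i(\sqrt{\lambda_i}-1)^2\le2\Psi(B)+r\le Cr .
$$

**(b)** Write $L=L(\Delta,\Delta^*)$. By (a) and the triangle inequality, there is a $\gamma=\gamma(\kappa,\ell)$ such that $L\ge\ell/2$ whenever $p>\gamma n$. So assume $p\le\gamma n$ and work on (G1) and (G2). We may also assume that $L$ is below any fixed positive constant.

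Put $F=\Delta^{1/2}-(\Delta^*)^{1/2}$. By the Hoffman–Wielandt inequality, $\Delta$ has at most $4\kappa L^2p$ eigenvalues below $1/(4\kappa)$. Lemma A.3 gives $A=S\circ\Delta\succeq I/C$.

Let $e=A\mathbf 1-\mathbf 1$, so that $e_i=(S\Delta)_{ii}-1$. We have $\Delta-\Delta^*=F\Delta^{1/2}+(\Delta^*)^{1/2}F$, and the columns of $\Delta^{1/2}$ are unit vectors. Hence
$$
|e_i|\le C\varepsilon+|(FS)_{\cdot i}|+C|F_{\cdot i}|,\qquad\text{so}\qquad|e|\le C\sqrt p\,(L+\varepsilon).
$$
By (5), $\eta=\xi/\sqrt c$ satisfies $A\eta=\eta^{-1}$. Therefore
$$
(\eta-\mathbf 1)^TA(\eta-\mathbf 1)=(\eta-\mathbf 1)^T(\eta^{-1}-\mathbf 1-e)\le|\eta-\mathbf 1|\,|e| .
$$
Thus $|\eta-\mathbf 1|\le C\sqrt p\,(L+\varepsilon)$, and
$$
\operatorname{tr}\tilde S=c\sum_i\eta_i^2S_{ii}\le c\operatorname{tr}\Sigma+Cp(L+\varepsilon).
$$
Convexity of $X\mapsto\operatorname{tr}X^{-2}$, applied at $(\Delta^*)^{1/2}$, gives $\operatorname{tr}W\ge\operatorname{tr}\Sigma-CpL$. Inserting both estimates into (7) gives
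$$
(1-c)\big(p^{-1}\operatorname{tr}\Sigma-1\big)\le C(L+\varepsilon).
$$
Finally $1-c\ge1-n/p$, and
$$
p^{-1}\operatorname{tr}\Sigma-1=p^{-1}\operatorname{tr}(\Delta^*+\Sigma-2I)\ge L(\Delta^*,I)^2\ge\ell^2,
$$
because $x+1/x-2\ge(\sqrt x-1)^2$. ∎

## C Proofs for Section 2

### The population problem

Let
$$
h(\Theta)=-\log\det\Theta+(1-c)\sum_i\log\Theta_{ii}+\operatorname{tr}(\Sigma\Theta).
$$
Since $h\ge-\log\det\Delta+\sum_i(\xi_i^2/\kappa-2c\log\xi_i)$, a minimiser exists, and it satisfies (3).

Let $\Theta_c$ be any solution of (3) and put $\Omega=(1-c)\operatorname{diag}(\Theta_c)^{-1}$. From $(\Theta_c^{-1})_{ii}\ge1/(\Theta_c)_{ii}$ we obtain $\Omega\preceq\kappa(1-c)c^{-1}I$. For fixed $c$, both $\Theta_c$ and its inverse are therefore bounded. Also $\|\Theta_c-\Delta^*\|\le\kappa^3(1-c)/c$. As $L\le\sqrt2$ always, this proves $L(\Delta_c,\Delta^*)\le C(1-c)$.

Next we use geodesic convexity (Wiesel, 2012). Write $\Theta=\Theta_c^{1/2}e^V\Theta_c^{1/2}$. Let $a_i$ be the normalised columns of $\Theta_c^{1/2}$ and let $\Gamma=\Theta_c^{1/2}\Sigma\Theta_c^{1/2}$. Equation (3) reads $I=\Gamma+(1-c)\sum_ia_ia_i^T$. Jensen's inequality gives $\log(a_i^Te^Va_i)\ge a_i^TVa_i$, so
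$$
h(\Theta)-h(\Theta_c)\ge\operatorname{tr}\big(\Gamma(e^V-I-V)\big)\ge C^{-1}\Psi\big(\Theta_c^{-1/2}\Theta\Theta_c^{-1/2}\big). \tag{9}
$$
In particular $\Theta_c$ is unique.

### Proof of Theorem 2

Constants may now depend on $c$, $\gamma$ and the row sum bound. Let $\Theta=\xi\Delta\xi$ be any minimiser. All $o(\cdot)$ terms are in probability and uniform over minimisers.

*Step 1: initial bounds.* Inequality (8) holds for any $n$ and $p$. Together with Lemma A.2 it gives $(m/p-c)q\le Cp$, so $q\le Cp$. The comparison behind (8) then gives
$$
\Psi(\Delta)+\rho\sum_{i\ne j}|\Delta_{ij}|\le Cp,
$$
since $\Psi(\Delta)=-\log\det\Delta$. Thus $\Delta$ has at most $Cp/\psi(s)$ eigenvalues below $s<1$. Lemma A.3 with a small fixed $s$ gives $S\circ\Delta\succeq I/C$. By (5), $\operatorname{tr}\Theta=|\xi|^2\le Cp$.

*Step 2: upper bound on the minimum.* By Woodbury's identity,
$$
\Theta_c=\Delta^*-\Delta^*\Omega^{1/2}(I+\Omega^{1/2}\Delta^*\Omega^{1/2})^{-1}\Omega^{1/2}\Delta^* .
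$$
Replace the inverse by a polynomial of fixed degree. This approximates $\Theta_c$ to any given accuracy in spectral norm by a deterministic matrix with bounded absolute row sums. At such a matrix $H=h+o(p)$, because $\rho\to0$. Hence $\min H\le h(\Theta_c)+o(p)$.

*Step 3: a uniform law.* Fix $M>0$ and let $f(x)=x_+/(1+x_+/M)$. For any $\delta_n\to0$ we claim that
$$
\sup\Big\{\big|\operatorname{tr}\big((S-\Sigma)f(B)\big)\big|:\ B=B^T,\ \sum_{i,j}|B_{ij}|\le\delta_np\sqrt n\Big\}=o(p). \tag{10}
$$
Round the entries of $B$ towards zero to multiples of $n^{-1/2}$. This moves $B$ by at most $\sqrt{\delta_np}$ in Frobenius norm. The same is true of $f(B)$, since $f$ is 1-Lipschitz. By (G2), the trace changes by $o(p)$.

The rounded matrices correspond to integer vectors of dimension $p^2=O(np)$ and $l_1$ norm at most $\delta_nnp$. There are $e^{o(np)}$ of them. For each one and each fixed $t\in(0,1)$, Bernstein's inequality bounds the probability that the trace exceeds $tp$ in absolute value by $2e^{-t^2np/C}$, for large $n$. A union bound proves (10).

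Now choose $K_n\to\infty$ with $K_n^2=o(\rho\sqrt n)$. By Step 1, only $o(p)$ indices have $\xi_i>K_n$. Let $B$ be $\Theta$ with these rows and columns set to zero. Again by Step 1, (10) applies to $B$. The resolvent identity shows that $f(\Theta)-f(B)$ has rank $o(p)$, and its norm is at most $M$. Hence $\operatorname{tr}((S-\Sigma)f(\Theta))=o(p)$.

*Step 4: conclusion.* Put $\Theta'=f(\Theta)\preceq\Theta$. Then $\operatorname{tr}(\Sigma\Theta')\le\operatorname{tr}(S\Theta)+o(p)$ and $\log\det\Theta-\log\det\Theta'\le\operatorname{tr}\Theta/M$. By Steps 1 and 2,
$$
h(\Theta')-h(\Theta_c)+(1-c)\sum_i\log\frac{\Theta_{ii}}{\Theta'_{ii}}\le\frac{Cp}M+o(p).
$$
Let $M\to\infty$ sufficiently slowly. The difference $h(\Theta')-h(\Theta_c)$ and all the logarithms are non-negative, so both the difference and the sum are $o(p)$. By (9), $\Theta'-\Theta_c$ has trace norm $o(p)$. It follows that $\xi_i-(\xi_c)_i=o(1)$ for all but $o(p)$ indices.

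Call a matrix negligible if it is the sum of a matrix of rank $o(p)$ and one of norm $o(1)$. We have shown that $\Theta'-\Theta_c$ and $\xi^{-1}-\xi_c^{-1}$ are negligible. So is $\Theta-\Theta'$, since only $o(p)$ eigenvalues of $\Theta$ exceed $M^{1/3}$. Therefore $\Delta-\Delta_c$ is negligible.

The negative eigenvalues of $\Delta-\Delta_c$ are bounded in size by $\|\Delta_c\|\le C$, so their sum is $o(p)$. Its trace is zero, so its trace norm is $o(p)$. By the inequality of Powers and Størmer (1970), this trace norm is at least $\|\Delta^{1/2}-\Delta_c^{1/2}\|_F^2$. ∎

### Proof of Corollary 3

If $\gamma>1$, apply Theorem 1(b). If $\gamma\le1$, then for each fixed $c<1$ and large $n$ a minimiser exists almost surely (Carter and Molinari, 2025), and Theorem 2 applies. Take $\rho=n^{-1/4}$ and let $c\uparrow1$ sufficiently slowly. ∎

### Proof of Proposition 4

Choose units so that $S=R$. By Lemma A.1, $c\le n/p$. Since $R^*\succeq\kappa^{-2}I$, (G1) gives
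$$
A=R\circ\Delta\succeq(\kappa^{-2}-CD\varepsilon)I\succeq I/(2\kappa^2).
$$
By (5) and (6), $W_{jj}-1\le\xi_j^2$. Also $W_{jj}\ge1/(1-\Delta_{ij}^2)$, so $|\Delta_{ij}|\le\xi_j$ for $i\ne j$.

Let $s^2=4\kappa^2c$ and $T=\{i:\xi_i>s\}$. Summing (5) over $T$ gives
$$
\frac{|\xi_T|^2}{2\kappa^2}\le c|T|+Ds^2\sum_{i\in T}\xi_i\le\Big(\frac1{4\kappa^2}+Ds\Big)|\xi_T|^2 .
$$
As $Ds$ is small, $T$ is empty.

Put $Y=W+\Delta-2I=(\Delta-I)W(\Delta-I)\succeq0$. By (6),
$$
\Delta_{ij}=\mathrm{shrink}(Y_{ij}-\tilde S_{ij},\,\rho),\qquad i\ne j. \tag{11}
$$
The diagonal entries of $Y$ are at most $s^2$, so (11) gives $|\Delta_{ij}|\le2s^2$. Hence $\|W\|\le2$, and the product formula for $Y$ gives $|Y_{ij}|\le CDc^2$. By (5), $|\xi_i^2-c|\le CDc^2$, so $|\tilde S_{ij}-cR_{ij}|\le CDc^2$. Substituting these bounds into (11) completes the proof. ∎

## D Proofs for Section 3

### Proof of Theorem 5

We work on (G1), after which the argument is deterministic. Write $x\lesssim y$ if $x\le C\nu^Cy$, where $C$ depends on $\kappa$ but not on $C_*$, and use $O(\cdot)$ in the same sense. By taking $C_*$ large, we may assume that $\rho$ and $\varepsilon/\rho$ are smaller than the reciprocal of any such constant. Put $K^2=8\kappa\nu$. All true degrees are at most $2\nu$.

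*Step 1: weights.* We use the conjugation argument of Combes and Thomas (1973). Fix a vertex $o$. Let $a=1/(5\kappa^4)$ and $w_i=e^{-a\operatorname{dist}(o,i)}$.

Split $\Delta^*=B_{-1}+B_0+B_1$ according to the value of $\operatorname{dist}(o,i)-\operatorname{dist}(o,j)$. Each part is a Fourier coefficient of a family of unitary conjugates of $\Delta^*$, so it has norm at most $\kappa$. Therefore
$$
\|w^{1/2}\Delta^*w^{-1/2}-\Delta^*\|\le2\kappa\sinh(a/2)\le\frac1{4\kappa^3}.
$$
Inverting gives $\|w^{1/2}\Sigma w^{-1/2}-\Sigma\|\le1/(2\kappa)$. It follows that $w\Sigma+\Sigma w\succeq w/\kappa$, and hence
$$
\operatorname{tr}(w\Sigma M)\ge\frac1{2\kappa}\sum_iw_iM_{ii}\qquad\text{for all }M\succeq0. \tag{12}
$$
Row $o$ of $w^{1/2}\Sigma w^{-1/2}$ has norm at most $2\kappa$, so
$$
\sum_j\Sigma_{oj}^2/w_j\le4\kappa^2,\qquad\sum_j|\Sigma_{oj}|\le2\kappa\sqrt\nu. \tag{13}
$$

*Step 2: the iterates stay bounded.* Suppose $\max_i\xi_i\le K$. Let $\Delta=\Delta(\xi)$ minimise $H(\cdot,\xi)$, and let $\xi'$ minimise $H(\Delta,\cdot)$. By (6), (13) and $W_{ii}\ge1$,
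$$
\rho d_i\le-\sum_{j\ne i}\tilde S_{ij}\Delta_{ij}\le K^2\big(2\kappa\sqrt\nu+C\varepsilon d_i\big).
$$
Hence $\rho d_i\lesssim1$. The absolute row sums of $(S-\Sigma)\circ\Delta$ are then $O(\varepsilon/\rho)$, which is at most $1/(4\kappa\nu)$. Those of $S\circ\Delta$ are $O(1)$.

Choose $o$ to maximise $\xi'_o$. By (5) and (12),
$$
c\nu\ge\sum_iw_i\xi_i'\big((S\circ\Delta)\xi'\big)_i\ge\frac{\xi_o'^2}{2\kappa}-\frac{\xi_o'^2}{4\kappa}.
$$
So $\max_i\xi'_i\le K$. Equation (5) and the row sum bound also give $\xi'_i\gtrsim1$. Let $\mathcal B$ be the compact box defined by these two bounds. It contains $\xi^{(k)}$ for all $k\ge1$, and it contains the $\xi$ of every stationary point in $\mathcal R$.

*Step 3: error in each row.* Let $\xi\in\mathcal B$, $\Delta=\Delta(\xi)$ and $\Theta=\xi\Delta\xi$. Define
$$
g_i=(S\Theta)_{ii}-c,\qquad E=\Theta-\Delta^*,\qquad N=\Theta^{-1}-\Sigma=-\Sigma E\Theta^{-1}.
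$$
Let $e_i=(E\Theta^{-1}E)_{ii}$, and let $f_i$ be the sum of $|\Delta_{ij}|$ over true non-edges at $i$. By Cauchy–Schwarz, $|E_{ij}|\le K\sqrt{e_i}$. By (6),
$$
N_{ij}=O(\varepsilon)+\frac{\rho Z_{ij}}{\xi_i\xi_j}\quad(i\ne j),\qquad N_{ii}=O(\varepsilon)-\frac{g_i+\rho d_i}{\xi_i^2}. \tag{14}
$$

Consider $-(NE)_{ii}=-\sum_jN_{ij}E_{ij}$. The non-edges contribute $-\rho f_i+O(\varepsilon f_i)$. Since $E_{ii}=\xi_i^2-1$, the part $f_i$ of $d_i$ contributes $\rho f_i(1-\xi_i^{-2})$ through the diagonal term. The leading terms cancel, and these two contributions sum to at most $-\rho f_i/(2K^2)$. All remaining terms involve only the diagonal and at most $2\nu$ true edges. Thus
$$
-(NE)_{ii}+\frac{\rho f_i}{2K^2}\lesssim(\rho+|g_i|)\sqrt{e_i}.
$$
Multiply by $w_i$ and sum. Since $-NE=\Sigma(E\Theta^{-1}E)$, (12) and Cauchy–Schwarz give
$$
\sum_iw_i(e_i+\rho f_i)\lesssim\rho^2+G_o,\qquad\text{where }G_o=\sum_iw_ig_i^2. \tag{15}
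$$
Note that $\sum_oG_o\le\nu|g|^2$. The vertex $o$ and its neighbours have weight at least $1/2$, so (15) implies
$$
|\xi_o-1|+\sum_j|\Delta_{oj}-\Delta^*_{oj}|\lesssim\rho+G_o/\rho. \tag{16}
$$

We also claim that
$$
G_o\le\rho^2\quad\Longrightarrow\quad\text{row $o$ of $\Delta$ has $O(1)$ non-zero entries.} \tag{17}
$$
Let $\sigma$ be the sign vector of the off-diagonal part of this row, and let $m$ be its number of non-zero entries. By (14), $(N\sigma)_o\gtrsim m\rho$. Step 2 gives $N_{jj}=O(1)$, so (14) also gives $\sigma^T\Theta^{-1}\sigma\lesssim m+\rho m^2$. By (13) and (15),
$$
(N\Theta N)_{oo}=(\Sigma E\Theta^{-1}E\Sigma)_{oo}\le\Big(\sum_j|\Sigma_{oj}|\sqrt{e_j}\Big)^2\lesssim\rho^2 .
$$
Now $(N\sigma)_o^2\le(N\Theta N)_{oo}\,\sigma^T\Theta^{-1}\sigma$. Therefore $m^2\lesssim m+\rho m^2$, which proves (17).

*Step 4: descent.* Let $v(\xi)=H(\Delta(\xi),\xi)$. On $\mathcal B$, the Hessian of $H(\Delta,\cdot)$ is $2S\circ\Delta+2c\xi^{-2}$. By Step 2 it and its inverse have norm $O(1)$. The gradient has entries $2g_i/\xi_i$ at $\xi$ and vanishes at $\xi'$. Hence
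$$
v(\xi)-v(\xi')\gtrsim|\xi-\xi'|^2\gtrsim|g|^2. \tag{18}
$$
As $v$ is bounded below on $\mathcal B$, $g$ tends to zero along the iterates. The map $\xi\mapsto\Delta(\xi)$ is continuous, so any limit point gives a stationary point. Fix one and mark its quantities with bars. Applying (16) and (17) with $g=0$ proves (b). In particular $\|\bar\Theta-\Delta^*\|\lesssim\rho$, so the eigenvalues of $\bar\Theta$ lie in $[1/(2\kappa),2\kappa]$.

*Step 5: uniqueness and rate.* Let $\Theta$ be as in Step 3. Put $t_i=\xi_i/\bar\xi_i$, $F=\Theta-\bar\Theta$ and
$$
\mathcal E=\operatorname{tr}(\Theta\bar\Theta^{-1})+\operatorname{tr}(\bar\Theta\Theta^{-1})-2p=\operatorname{tr}(\bar\Theta^{-1}F\Theta^{-1}F).
$$
Since $F_{ij}^2\le K^2(F\Theta^{-1}F)_{ii}$,
$$
|t-\mathbf 1|^2+\sum_i\max_jF_{ij}^2\lesssim\mathcal E. \tag{19}
$$
Substitute (6) for both inverses in $\mathcal E$. Use $|Z_{ij}|,|\bar Z_{ij}|\le1$ and $2t_it_j\le t_i^2+t_j^2$, and likewise for $1/t$. This gives
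$$
\mathcal E\le\sum_ig_i(1-t_i^{-2})+(1-c)\sum_i(t_i-t_i^{-1})^2+\rho\sum_i(d_i-\bar d_i)(t_i^2-t_i^{-2}).
$$
By (19), the first two terms are $O(|g|\sqrt{\mathcal E}+\rho\mathcal E)$.

We split the last term. If $G_i>\rho^2$, then (16) gives $\rho|d_i-\bar d_i|\lesssim G_i$. These indices contribute $O(|g|^2)$ in total. For every other index, (17) applies to both $\Delta$ and $\bar\Delta$. From
$$
\Delta_{ij}-\bar\Delta_{ij}=\frac{F_{ij}}{\xi_i\xi_j}+\bar\Delta_{ij}\Big(\frac1{t_it_j}-1\Big) \tag{20}
$$
we then get $|d_i-\bar d_i|\lesssim\max_j|F_{ij}|+\sum_j|\bar\Delta_{ij}|\,|t_j-1|$. The squares of these bounds sum to $O(\mathcal E)$, by (19) and the bounded row sums of $\bar\Delta$. So these indices contribute $O(\rho\mathcal E)$. As $\rho$ is small, we conclude that
$$
\mathcal E\lesssim|g|^2. \tag{21}
$$
Hence the stationary point in $\mathcal R$ is unique, and the iterates converge to it from every start in $\mathcal R$. The objective decreases along the iterates, strictly unless the start is stationary. So this point is the unique minimiser of $H$ on $\mathcal R$. By (b) it is an interior point, and is therefore a strict local minimiser.

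An error bound such as (21) yields a linear rate, as in Luo and Tseng (1993). Indeed
$$
0\le v(\xi)-v(\bar\xi)\le H(\bar\Delta,\xi)-H(\bar\Delta,\bar\xi)\lesssim|\xi-\bar\xi|^2\lesssim|g|^2 .
$$
By (18), each iteration removes at least a fraction $1/(C\nu^C)$ of this gap. The gap is $O(p)$ at $k=1$. By (18) and (21), $\mathcal E$ is at most a constant times the gap. Now (19) and (20) give (a).

*Step 6: signs.* Evaluate $E$, $N$ and $Z$ at the stationary point. Put $\eta=\rho+\varepsilon/\rho\le2\delta/C_*$ and $V=E/\rho+U$. Since $N=-\Sigma E\Sigma+\Sigma E\bar\Theta^{-1}E\Sigma$, we have entrywise
$$
\Sigma V\Sigma=Q-N/\rho+O(\rho).
$$
By (b) and the signal condition, $\bar\Delta$ has the correct sign on every true edge. So (14) and (b) show that $(\Sigma V\Sigma)_{ij}=O(\eta)$ on the edges and the diagonal. On non-edges,
$$
(\Sigma V\Sigma)_{ij}=Q_{ij}-Z_{ij}+O(\eta). \tag{22}
$$
There $V_{ij}=\bar\Theta_{ij}/\rho$ and $|Q_{ij}|\le1-\delta$, so $(\Sigma V\Sigma)_{ij}V_{ij}\le0$. Applying (12) with $M=V\Sigma V$ gives
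$$
\sum_iw_i|V_{i\cdot}|^2\lesssim\operatorname{tr}(w\Sigma V\Sigma V)\lesssim\eta\sum_iw_i|V_{i\cdot}| .
$$
Thus $|V_{o\cdot}|\lesssim\eta$ for every $o$. By (13), all entries of $\Sigma V\Sigma$ are $O(\eta)$. Then (22) gives $|Z_{ij}|\le1-\delta+O(\eta)<1$ on non-edges, so $\bar\Delta_{ij}=0$ there. This proves (c). ∎

### Proof of Proposition 6

By (5) and (6),
$$
\rho Z=W-\tilde S+\operatorname{diag}(c-1+\rho d_i)\succeq W-\tilde S .
$$
Let $k=p-r$. By Weyl's inequality, the $k$ largest eigenvalues of $\rho Z$ sum to at least the sum of the $k$ smallest eigenvalues of $W$. The reciprocals of the latter sum to at most $\operatorname{tr}\Delta=p$, so their sum is at least $k^2/p$.

As $\operatorname{tr}Z=0$, the other $r$ eigenvalues of $\rho Z$ sum to at most $-k^2/p$. By Cauchy–Schwarz, $\rho^2p^2\ge\|\rho Z\|_F^2\ge k^4/(p^2r)$. ∎

## E Proof of Theorem 7

The model satisfies (2) with $\kappa=3$ and has bounded $\nu$. Below, $C_1,C_2,\dots$ are absolute constants that do not depend on $C$.

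**(a)** Choose units so that $S=R$, and work on (G1). By Lemma A.1, $1-c\ge1-n/p\ge Cb$. A wrong pair touches at most two groups, so it suffices to show that every group is touched by one.

Suppose that some group is not. Then it forms a diagonal block of the minimiser $\Delta$, whose non-zero off-diagonal entries are exactly $12$, $23$ and $45$. Summing (5) over the group gives $\xi_i^2\le C_1c$ there. Shrinking a single entry does not increase a separable penalty, so
$$
\Delta_{ij}(W_{ij}-\tilde S_{ij})\ge0\qquad(i\ne j). \tag{23}
$$

Write $x=-\Delta_{12}$, $y=-\Delta_{23}$, $u=\tilde S_{12}>0$ and $v=\tilde S_{23}>0$. Since $W_{12}=xW_{22}$ and $W_{23}=yW_{22}$, (23) gives $x,y>0$, $W_{12}\le u$ and $W_{23}\le v$. By (5), we have $\xi_2^2=c+xu+yv$ and $\xi_1^2,\xi_3^2\ge c$. Also $W_{22}=1+xW_{12}+yW_{23}$. The function $uv/(1+xu+yv)$ is increasing in $u$ and $v$, so
$$
W_{13}=\frac{W_{12}W_{23}}{W_{22}}\le\frac{uv}{1+xu+yv}=\xi_1\xi_3R_{12}R_{23}\,\frac{\xi_2^2}{\xi_2^2+1-c}.
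$$
By (G1), $|R_{13}-R_{12}R_{23}|\le C_2\varepsilon$. For large $C$ it follows that
$$
\tilde S_{13}-W_{13}\ge c(1-c)/C_3 .
$$
The diagonal entries of $W$ on $\{1,2,3\}$ are at most $1+xu+yv$, so this block of $W$ has bounded norm. For the remaining edge, (23) gives
$$
z:=|\Delta_{45}|\le|W_{45}|\le|\tilde S_{45}|\le C_4cb .
$$

Now set $\Delta_{45}=0$ and $\Delta_{13}=-z$, keeping $\xi$ fixed. The penalty is unchanged, and the matrix remains positive definite because $z$ is small. The objective changes by at most
$$
-2z(\tilde S_{13}-W_{13})+C_5z^2+2z|\tilde S_{45}|\le zc\Big(C_6b-\frac{2(1-c)}{C_3}\Big).
$$
This is negative for large $C$, which contradicts minimality.

**(b)** The partial correlations along each chain are $x=1/\sqrt5$. The equation $U_{13}=0$ gives $|Q_{13}|=2x-2x^3<0.72$, and $Q$ vanishes between components. Hence $\mathrm{IRR}<3/4$, and Theorem 5(c) applies with $\delta=1/4$ and $\rho=4C_*\varepsilon$. ∎
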